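# Sharp Measurement Thresholds for Diffusion Hard Thresholding with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for the diffusion hard thresholding algorithms DiPSIHT and DiPSHTP require every node to be able to recover the signal alone. We determine what cooperation gains when the sensing matrices are independent real Gaussian. Let $L$ nodes take $m$ measurements each of a $K$-sparse signal in $\mathbb R^N$, and let each neighborhood contain $d$ nodes. First, consider DiPSIHT with a small constant step, keeping $s=o(N)$ entries, $s\ge K$, on a regular expander with second singular value at most $\rho$ and size $d(K+\ln N)\le L\le e^{o(K\ln(N/s))}$. If $dm/(2K\ln(N/s))$ tends to a limit above $(1-\rho)^{-2}$, then with high probability all signals with a given support are recovered at a linear rate, even when $m=1$. If the limit is positive and below $(1-\rho)^2$, a noiseless $\pm1$ signal is never recovered. Second, for noiseless $\pm1$ signals with $s=K$ and $KL=N^{o(1)}$, the threshold of DiPSIHT on every regular graph is $dm=2K\ln N$. The unit step attains it. Below it, no choice of power series or weights finds a single support index within $N^{c}$ iterations, for some $c>0$. In the same setting the threshold of DiPSHTP is $m=2K\ln N$, so that cooperation brings it no first-order gain.**

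***Index Terms*—Compressed sensing, diffusion networks, hard thresholding, power series, phase transition, expander graphs.**

## I. Introduction

Suppose that $L$ nodes observe the same $K$-sparse vector $x\in\mathbb R^N$ through

$$y_v=A_vx+e_v,\qquad v=1,\dots,L, \tag{1}$$

where $A_v\in\mathbb R^{m\times N}$ is known only at node $v$. In diffusion hard thresholding, each node takes a local gradient step, averages the result with its neighbors, and keeps the largest entries. The purpose of the averaging is to recover signals that no node could recover by itself.

Shashank, Bapat and Chakraborty [1] introduced two such algorithms, DiPSIHT and DiPSHTP, which precondition the gradient by a power series in $A_vA_v^T$ as in [2]. Their theorems assume that every $A_v$ has a small restricted isometry constant of order $3K$. The earlier analyses of DiFIGHT [3] and DHTP [4] also impose conditions node by node. Such assumptions leave two questions open. How many measurements does cooperation save? Can a well chosen power series save more? Replacing the local isometry condition by one on the neighborhood does not directly answer them, because neighbors apply their matrices to different error vectors, each of which depends on the matrix applied to it.

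Conditions on the pooled data are known to suffice for other algorithms. These exchange the sensing matrices [5], aggregate the global gradient before each thresholding [6], or use $\ell_1$ regularization in place of hard thresholding [7], [8]. The effect of neighborhood size on admissible step sizes was studied in [9], with fresh samples at each iteration. For a single node, the quantity $2K\ln N$ is familiar from the Lasso [10], orthogonal matching pursuit [11] and correlation thresholding [12]. Apart from the complete graph, where DiPSIHT is centralized, we know of no guarantee for the recursions of [1], [3] on Gaussian data with $m<K$.

This paper analyzes those recursions without modifying them. Its contributions are the following.

(i) On large expanders and with a small constant step, we locate the transition of DiPSIHT between $(1-\rho)^2$ and $(1-\rho)^{-2}$ times $2K\ln(N/s)$ measurements per neighborhood (Theorem 1). It is therefore sharp as $\rho\to0$. The nonzero entries of the signal may have arbitrary magnitudes. The proof shows that different nodes select different false indices, so that averaging keeps erasing them.

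(ii) On an arbitrary network, we bound the even moments of the linear diffusion error by those of a single node holding a neighborhood's worth of measurements (Lemma 4). This gives noiseless recovery with the unit step, at a rate that does not involve the spectral gap, under a condition on the smallest nonzero entry (Theorem 2).

(iii) We prove a converse for all power series and all weights, including adaptively chosen ones, when the sparsity, network size and iteration count are at most a small power of $N$ (Theorem 3). For $\pm1$ signals with $KL=N^{o(1)}$, cooperation thus saves a factor of exactly $d$ in DiPSIHT and nothing in DiPSHTP, to first order (Corollary 1).

## II. Problem Setup and Algorithms

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. The operator $\mathcal H_s$ keeps the $s$ largest-magnitude entries of a vector, with ties broken by index, and $\|u\|_{(s)}=\|\mathcal H_s(u)\|$. The restriction of $u$ to a set $S$ is $u_S$. For an array or column $X$ with $L$ rows, $\|X\|_{\rm av}=\|X\|_F/\sqrt L$. A signal is *flat* if it has exactly $K$ nonzero entries, all of equal magnitude. The letter $\kappa$ denotes absolute constants that may change from line to line.

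### B. Network and Measurement Models

The entries of $A_1,\dots,A_L$ are independent $\mathcal N(0,1/m)$, as in the experiments of [1]. The neighborhood $\mathcal N_v$ includes $v$. The weights $c_{vu}$ of the combination matrix $C$ vanish for $u\notin\mathcal N_v$. Except in Theorem 3, they are nonnegative and satisfy $\sum_uc_{vu}=1$.

The network is *$d$-regular* if it is undirected, $|\mathcal N_v|=d$ for all $v$, and $c_{vu}=1/d$ for $u\in\mathcal N_v$. In that case $C$ is doubly stochastic.

### C. The DiPSIHT and DiPSHTP Algorithms

Both algorithms of [1] start from $x_v^0=0$ and keep $s\ge K$ entries. Given a power series $q_u$, node $u$ forms

$$\psi_u^{n+1}=x_u^n+A_u^Tq_u(A_uA_u^T)(y_u-A_ux_u^n). \tag{2}$$

- **DiPSIHT** sets $x_v^{n+1}=\mathcal H_s\big(\sum_uc_{vu}\psi_u^{n+1}\big)$.
- **DiPSHTP** forms $\phi_v^{n+1}=\mathcal H_s\big(\sum_uc_{vu}\mathcal H_s(\psi_u^{n+1})\big)$. It then takes for $x_v^{n+1}$ the minimum-norm least squares fit of $y_v$ on the support of $\phi_v^{n+1}$.

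The choice $q_u\equiv\mu$ is the ordinary gradient step of size $\mu$.

## III. Preliminaries

**Lemma 1** ([14], [15]). *Let $z\ge0$.*

*(a) For an $n\times k$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt n+\sqrt k+z$ and (if $n\ge k$) $\sigma_{\min}\ge\sqrt n-\sqrt k-z$ fails with probability at most $e^{-z^2/2}$.*

*(b) A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $bz$ with probability at most $e^{-z^2/2}$.*

*(c) If $w$ is uniform on the unit sphere of $\mathbb R^k$ and $\|u\|\le1$, then $\mathbb P(|\langle w,u\rangle|\ge z/\sqrt k)\le2e^{-z^2/2}$.*

*(d) That sphere has an $\eta$-net of size at most $(1+2/\eta)^k$.*

Part (ii) of the next lemma is in the spirit of Gluskin's estimate for random polytopes [16].

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. Let $G$ be $n\times k$ standard Gaussian, let $k\le2s$, and let $\lambda=\ln(n/s)$ be large enough in terms of $\varepsilon$. With probability at least $1-2e^{-\varepsilon s\lambda/2}$, every unit vector $w$ satisfies:*

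*(i) $\|Gw\|_{(s)}\le(1+\varepsilon)\sqrt{2s\lambda}$;*

*(ii) at least $s\lambda$ entries of $Gw$ have magnitude at least $(1-\varepsilon)\sqrt{2\lambda}$.*

*Proof.* There are at most $e^{s(\lambda+1)}$ submatrices with $s$ rows. Applying Lemma 1(a) to each, with $z=(1+\varepsilon/2)\sqrt{2s\lambda}$, gives (i) outside probability $e^{-\varepsilon s\lambda/2}$.

For (ii), a standard Gaussian exceeds $(1-\varepsilon/2)\sqrt{2\lambda}$ in magnitude with probability $p\ge e^{-(1-\varepsilon/2)\lambda}$. Thus $np\ge se^{\varepsilon\lambda/2}$. For fixed unit $w_0$, Chernoff's bound gives $np/2$ such entries of $Gw_0$ outside probability $e^{-np/8}$. The union over an $(\varepsilon/4)$-net has probability at most $(12/\varepsilon)^{2s}e^{-np/8}\le e^{-\varepsilon s\lambda/2}$. If $\|w-w_0\|\le\varepsilon/4$, then by (i) fewer than $s$ entries of $G(w-w_0)$ exceed $(\varepsilon/2)\sqrt{2\lambda}$ in magnitude. Finally, $np/2-s\ge s\lambda$. □

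Part (i) below is the usual expander estimate. Part (ii) is a variant of the relaxed thresholding bound in [17].

**Lemma 3.** *(i) Let $C$ be doubly stochastic with $\|C-\mathbf 1\mathbf 1^T/L\|\le\rho$. If $f\in\mathbb R^L$ has at most $\alpha L$ nonzero entries, then $\|Cf\|\le\sqrt{\rho^2+\alpha}\,\|f\|$.*

*(ii) If $|S|=K\le s$ and $u=\mathcal H_s(z)$, then $\|(z-u)_S\|\le\sqrt{K/s}\,\|u_{S^c}\|$.*

*Proof.* (i) The component of $f$ along $\mathbf 1$ has squared norm at most $\alpha\|f\|^2$ and is fixed by $C$. The orthogonal component stays orthogonal and contracts by $\rho$.

(ii) If $k\ge1$ indices of $S$ are discarded, then $s-K+k$ indices outside $S$ are kept. Each kept entry is at least as large as each discarded one, and $k/(s-K+k)\le K/s$. □

**Lemma 4 (Comparison with one node).** *Let $g_\iota\sim\mathcal N(0,I_K)$ be independent, and put $Y_\iota=g_\iota g_\iota^T-I$. Let $Y$ be the average of $M$ independent matrices of this form. Let $\iota_1,\dots,\iota_k$ be random indices, independent of the $g_\iota$, with*

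$$\mathbb P(\iota_i=\iota\mid\iota_1,\dots,\iota_{i-1})\le1/M\qquad\text{for all }i,\iota .$$

*Let $\Psi$ be a multilinear function of $k$ matrices whose coefficients, as a polynomial in their entries, are nonnegative. Then the expectation of $\Psi(Y_{\iota_1},\dots,Y_{\iota_k})$ given the indices is nonnegative, and*

$$\mathbb E\,\Psi(Y_{\iota_1},\dots,Y_{\iota_k})\le\mathbb E\,\Psi(Y,\dots,Y).$$

*Proof.* It suffices to treat a monomial $\prod_i(Y_{\iota_i})_{a_ib_i}$. By Wick's formula [18, Ch. 3], its expectation given the indices is a sum over the pairings of its $2k$ Gaussian factors in which the two factors of the same $i$ are never paired. A pairing contributes $1$ if all paired factors have equal coordinates and equal indices, and $0$ otherwise.

Each pairing defines a graph on $\{1,\dots,k\}$, say with $b$ components. The condition on the indices is that they be constant on components. Revealing them in order shows that this has probability at most $M^{b-k}$. Equality holds for independent indices uniform on $M$ values, and averaging over such indices replaces every $Y_{\iota_i}$ by $Y$. □

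## IV. Convergence Analysis

### A. DiPSIHT on Expanders

In this subsection $N\to\infty$, and all parameters may depend on $N$, except for two constants $\rho\in[0,1)$ and $\theta\in(0,\infty)$. The network is $d$-regular with $\|C-\mathbf 1\mathbf 1^T/L\|\le\rho$. With $M=dm$ and $\ell=\ln(N/s)$, we assume

$$\ell\to\infty,\qquad \frac{M}{2K\ell}\to\theta,\qquad L\ge d(K+\ln N),\qquad \ln L=o(K\ell). \tag{3}$$

Let $X^n$ be the $L\times N$ array with rows $x_v^n$.

**Theorem 1.** *Assume (3), fix a set $S$ of $K$ indices, and run DiPSIHT with $q_v\equiv\mu$, where $0<\mu\le mN^{-3/2}$.*

*(a) Suppose $\theta>(1-\rho)^{-2}$, and fix $\gamma$ with $1/((1-\rho)\sqrt\theta)<\gamma<1$. Let $e_v=\sigma w_v$, where the $w_v\sim\mathcal N(0,I/m)$ are independent of each other and of the matrices. With probability tending to one, for all $x$ supported in $S$, all $\sigma\ge0$ and all $n\ge0$,*

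$$\|X^n-\mathbf 1x^T\|_{\rm av}\le2\big(1-(1-\gamma)\mu\big)^n\|x\|+\frac{2\gamma}{1-\gamma}\,\sigma . \tag{4}$$

*(b) Suppose $\theta<(1-\rho)^2$. Let $x$ be a fixed flat signal on $S$, and let $e_v=0$. With probability tending to one, $\sup_n\|X^n\|_{\rm av}=o(\|x\|)$.*

*Proof.* Put $t=\sqrt{2\ell/M}$, so that $t\sqrt K\to\theta^{-1/2}$. All $o(\cdot)$ and $O(\cdot)$ terms below are uniform in $n$, $x$ and $\sigma$. Since $K\ell\le s\ell=o(N)$, we have $m=o(N)$ and $\ln L=o(N)$. Hence $\mu\sqrt s=o(1)$ and $(\mu N/m)\sqrt s=o(1)$.

**Step 1 (Gaussian estimates).** For $\xi=(h,\sigma)\in\mathbb R^S\times\mathbb R$, put $\tilde A_u\xi=A_uh+\sigma w_u$ and $r=\|\xi\|$. In part (b) the $w_u$ are auxiliary and $\sigma=0$. Let $A_{(v)}$ and $\tilde A_{(v)}$ be the stacks of $A_u/\sqrt d$ and $\tilde A_u/\sqrt d$ over $u\in\mathcal N_v$. They have $M$ rows and entries of variance $1/M$. Let $\Phi(\xi)$ be the array with rows

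$$\Phi_v=\sum_uc_{vu}A_u^T\tilde A_u\xi=A_{(v)}^T\tilde A_{(v)}\xi .$$

With probability tending to one, the following hold for all $v$ and $\xi$.

- **(E1)** $\|\tilde A_{(v)}\xi\|=(1+o(1))r$ and $\|(\Phi_v)_S-h\|=o(r)$.
- **(E2)** $\|(\Phi_v)_{S^c}\|_{(s)}\le(1+o(1))\,t\sqrt s\,r$.
- **(E3)** At least $s\ell/2$ indices $j\notin S$ have $|\Phi_{vj}|\ge(1-o(1))\,tr$.
- **(E4)** Each column $j\notin S$ has $\|\Phi_{\cdot j}\|_{\rm av}\le11r/\sqrt M=o(tr)$.
- **(E5)** $\|A_v\|^2\le2N/m$.

Indeed, (E1) and (E5) follow from Lemma 1(a) with $z^2=4\ln L$, since $K+\ln L=o(M)$.

Now condition on all $\tilde A_u$, and assume (E1). If $U$ is an orthonormal basis of the range of $\tilde A_{(v)}$, the rows of $\sqrt M A_{(v)}^TU$ outside $S$ form an $(N-K)\times(K+1)$ standard Gaussian matrix. Lemma 2, with $\varepsilon\to0$ slowly, and a union bound over $v$ give (E2) and (E3).

For (E4), fix a unit $\xi$. The column $\Phi_{\cdot j}$ is linear in the $j$th columns of the $A_u$, and

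$$\mathbb E\|\Phi_{\cdot j}\|^2=\sum_v\|\tilde A_{(v)}\xi\|^2/M\le2L/M.$$

For a unit vector $b\in\mathbb R^L$, Jensen's inequality gives

$$\operatorname{Var}\langle b,\Phi_{\cdot j}\rangle=\frac1m\sum_u\Big(\sum_vb_vc_{vu}\Big)^2\|\tilde A_u\xi\|^2\le\frac1m\sum_vb_v^2\|\tilde A_{(v)}\xi\|^2\le\frac2m .$$

So $\|\Phi_{\cdot j}\|$ is a $\sqrt{2/m}$-Lipschitz function of standard Gaussians. Apply Lemma 1(b) with $z^2=8(K+\ln N)$ to every $j\notin S$ and every $\xi$ in a $\frac12$-net. Passing from the net to the sphere costs a factor $2$. Outside probability $N^{-3}$ we obtain

$$\|\Phi_{\cdot j}\|\le2\sqrt{2L/M}+8\sqrt{d(K+\ln N)/M}\le11\sqrt{L/M}.$$

**Step 2 (A small column occupies few nodes).** Suppose that, outside $S$, an array $Z$ equals $\mu\Phi(\xi)+W$, with $r>0$ and $\|W\|_{\rm av}=O(\mu t\sqrt s\,r)$. Fix $\varepsilon\in(0,1)$. Call a node *low* if the $s$th largest magnitude in its row of $Z$ is below $(1-\varepsilon)\mu tr$.

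By (E3), a low node $v$ has at least $s(\ell/2-1)$ indices with $|W_{vj}|\ge\varepsilon\mu tr/2$. By Markov's inequality, the fraction of low nodes is $O(1/\ell)=o(1)$. Therefore every column $f$ of the row-wise thresholded array satisfies

$$\frac{|\operatorname{supp}f|}{L}\le o(1)+\frac{\|f\|_{\rm av}^2}{((1-\varepsilon)\mu tr)^2}. \tag{5}$$

**Step 3 (Proof of (a)).** Choose a constant $\alpha>0$ so that $\rho_1=\sqrt{\rho^2+\alpha}$ satisfies

$$\gamma_1:=\gamma\rho_1+\theta^{-1/2}<\gamma,$$

and put $\eta=\sqrt\alpha/3$. In particular $\rho_1<1$. Decompose

$$X^n=\mathbf 1\bar x^T+D+F .$$

Here $\bar x$ is the network average of the estimates restricted to $S$, $D$ is the deviation from it on $S$, and $F$ is the part outside $S$. Put $h=x-\bar x$, $\xi=(h,\sigma)$ and $r=\|\xi\|$. The case $x=0$, $\sigma=0$ is trivial, so let $r>0$ initially. We prove by induction on $n$ that:

- **(I1)** $\|F\|_{\rm av}\le\gamma\mu\sqrt{s/K}\,r$.
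- **(I2)** $\|D\|_{\rm av}\le2\mu r/(1-\rho)$.
- **(I3)** Each column $f$ of $F$ has $\|f\|_{\rm av}\le\eta\mu tr$ and at most $\alpha L$ nonzero entries.

At $n=0$ we have $D=F=0$. Assume the three statements at time $n$, and mark quantities at time $n+1$ with a prime. The array to be thresholded is

$$Z=\mathbf 1\bar x^T+C(D+F)+\mu\Phi(\xi)+P, \tag{6}$$

where $P_v=-\mu\sum_uc_{vu}A_u^TA_u(D+F)_u$. By (E5), (I1) and (I2),

$$\|P\|_{\rm av}\le(2\mu N/m)\|D+F\|_{\rm av}=o(\mu tr).$$

By (I3) and Lemma 3(i), $C$ contracts every column of $F$ by $\rho_1$. Each row of $F'$ retains at most $s$ entries of the corresponding row of $Z$, so (E2) gives

$$\|F'\|_{\rm av}\le\rho_1\|F\|_{\rm av}+(1+o(1))\mu t\sqrt s\,r\le(\gamma_1+o(1))\mu\sqrt{s/K}\,r . \tag{7}$$

For a single column, (E4) gives

$$\|f'\|_{\rm av}\le(\rho_1\eta+o(1))\mu tr . \tag{8}$$

By (5) with $\varepsilon=1/2$, the column $f'$ has at most $(4\eta^2+o(1))L\le\alpha L$ nonzero entries.

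Let $E$ be the array of entries of $Z$ in the columns $S$ that thresholding discards. By Lemma 3(ii) and (7),

$$\|E\|_{\rm av}\le(\gamma_1+o(1))\mu r .$$

On $S$ the new iterate is $Z-E$. The rows of $CD$ average to zero, and by (E1) each row of $\Phi$ equals $h+o(r)$ on $S$. Taking the average of $Z-E$, and then the deviation from that average, gives

$$\|h'-(1-\mu)h\|\le(\gamma_1+o(1))\mu r\le\gamma\mu r, \tag{9}$$

$$\|D'\|_{\rm av}\le\rho\|D\|_{\rm av}+\gamma\mu r\le\frac{1+\rho}{1-\rho}\,\mu r . \tag{10}$$

By (9), $r'\ge(1-2\mu)r=(1-o(1))r$. The constants in (7), (8) and (10) are strictly smaller than those in (I1)–(I3). The three statements therefore hold at time $n+1$ with $r'$ in place of $r$.

Since $r\le\|h\|+\sigma$, iterating (9) shows that at time $n$

$$\|h\|\le(1-(1-\gamma)\mu)^n\|x\|+\gamma\sigma/(1-\gamma).$$

Also $\|D+F\|_{\rm av}=o(r)$, and (4) follows.

**Step 4 (Proof of (b)).** Normalize $\|x\|=1$, and take $\xi=(x,0)$. For $j\in S$, the $j$th column of $A_u$ equals $x_jy_u$ plus a Gaussian vector. These Gaussian vectors are independent across $u$ and of all measurements, with independent entries of variance at most $1/m$. Conditioning on the measurements, the argument for (E4) applies to their contribution. With (E1), we get, with probability tending to one,

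$$\|\Phi_{\cdot j}-x_j\mathbf 1\|_{\rm av}=o(t)\qquad\text{for every }j. \tag{11}$$

Choose $a$ with $\sqrt\theta<a<1-\rho$, so that $\|x\|_\infty\le at$ for large $N$. Choose constants $\varepsilon,\alpha>0$ such that $a'=a/(1-\varepsilon)$ and $\rho_1=\sqrt{\rho^2+\alpha}$ satisfy $\rho_1<1-a'$. Put $\eta=(1-\varepsilon)\sqrt\alpha/2$. We show by induction that

$$\|X^n\|_{\rm av}\le5\mu t\sqrt s/(1-\rho_1), \tag{12}$$

and that *every* column $f$ of $X^n$ has $\|f\|_{\rm av}\le\eta\mu t$ and at most $\alpha L$ nonzero entries.

The array to be thresholded is $Z=CX^n+\mu\Phi+P$, where $\|P\|_{\rm av}=o(\mu t)$ by (E5) and (12). Since $t\sqrt s\ge1$, (E1) and (E2) give $\|\Phi_v\|_{(s)}\le4t\sqrt s$. As in (7), this preserves (12).

By (11), column $j$ of $Z$ has the form $z=\mu x_j\mathbf 1+b$, with $\|b\|_{\rm av}\le(\rho_1\eta+o(1))\mu t$. If a node $v$ is not low and keeps this entry, then $\mu|x_j|\le a'|z_v|$. Hence $|z_v|\le|b_v|/(1-a')$. At the $o(L)$ low nodes, $|z_v|\le|b_v|+\mu t$. Thus

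$$\|f'\|_{\rm av}\le\frac{\|b\|_{\rm av}}{1-a'}+o(\mu t)\le\eta\mu t,$$

and (5) bounds the support of $f'$ by $\alpha L$. This closes the induction, and the right side of (12) is $o(1)$. □

If the second singular value tends to zero, as it does for Ramanujan graphs of growing degree, Theorem 1 applies with every fixed $\rho>0$. Recovery of all signals on $S$ then has a sharp transition at

$$dm=2K\ln(N/s).$$

For $s=K$ this is $2K\ln(N/K)$. Keeping more entries lowers the threshold, down to an arbitrarily slowly growing multiple of $K$ when (3) permits.

### B. DiPSIHT on Arbitrary Networks

The next result allows any network, directed or not, and uses the unit step. When $m$ is much smaller than $K$, this step is unstable at every node taken alone, even if the support is known. Let $x_{\min}$ be the smallest nonzero magnitude in $x$.

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $x$ be fixed with exactly $K$ nonzero entries, let $e_v=0$, and put $M=\lfloor m/\max_{v,u}c_{vu}\rfloor$. Let $\Lambda\ge\max\{1,\ln(KL)\}$, and suppose that*

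$$\sqrt M\;\frac{x_{\min}}{\|x\|}\ge\sqrt{2\ln N}+\kappa_0\sqrt\Lambda . \tag{13}$$

*Run DiPSIHT with $q_v\equiv1$ and $s=K$. With probability at least $1-e^{-\Lambda}$, for all $v$ and $n\ge1$, the iterate $x_v^n$ has the support and signs of $x$, and $\|x_v^n-x\|\le2^{-n}\|x\|$.*

*Proof.* By scaling and changing signs of columns, assume $\|x\|=1$ and $x\ge0$. Let $S=\operatorname{supp}x$. Condition (13) implies $M\ge2K\ln N$ and $M\ge\kappa_0^2K\Lambda$.

Following the device of [13], we first study the run restricted to $S$. Put $B_u=A_{u,S}^TA_{u,S}$, where $A_{u,S}$ consists of the columns in $S$. The errors of the restricted run obey

$$h_v^0=x,\qquad h_v^{n+1}=\sum_uc_{vu}(I-B_u)h_u^n .$$

They are independent of the columns outside $S$. Put $Q_v^n=\sum_uc_{vu}\|A_{u,S}h_u^n\|^2$.

**Step 1 (Moments).** Index the rows of the network by $\iota=(u,i)$, and let $g_\iota$ be $\sqrt m$ times row $i$ of $A_{u,S}$. Consider the random walk that starts at $v$ and moves from its current node $u$ to row $(u',i)$ of node $u'$ with probability $c_{uu'}/m\le1/M$. In the notation of Lemma 4,

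$$h_v^n=(-1)^n\,\mathbb E_{\rm walk}[Y_{\iota_1}\cdots Y_{\iota_n}]\,x .$$

Applying Lemma 4 to $2p$ independent walks gives

$$\mathbb E\|h_v^n\|^{2p}\le\mathbb E\|Y^nx\|^{2p}\le\mathbb E\|Y\|^{2pn}. \tag{14}$$

The quantity $\tilde Q_v^n=\sum_uc_{vu}(h_u^n)^T(B_u-I)h_u^n$ is an average over one step from $v$ followed by two independent walks of length $n$. In the same way,

$$\mathbb E(\tilde Q_v^n)^{2p}\le\mathbb E\|Y\|^{2p(2n+1)}. \tag{15}$$

Let $\mathcal T$ be the matrix with blocks $c_{vu}(I-B_u)$. The squared Frobenius norm of block row $v$ of $\mathcal T^n$ is an average over two walks from $v$, restricted to end at the same node. By the nonnegativity in Lemma 4, dropping this restriction can only increase the expectation. Hence

$$\mathbb E\|\mathcal T^n\|_F^2\le L\,\mathbb E\operatorname{tr}Y^{2n}\le KL\,\mathbb E\|Y\|^{2n}. \tag{16}$$

**Step 2 (Contraction).** Integrating the tails in Lemma 1(a) gives

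$$(\mathbb E\|Y\|^k)^{1/k}\le\delta_0:=\kappa\sqrt{(K+\Lambda)/M}\qquad\text{for }k\le20\Lambda .$$

Let $n_0=\lceil\Lambda\rceil$. For $n\le n_0$, use (14) (if $n\ge1$) and (15), each with the smallest $p$ for which the exponent of $\|Y\|$ is at least $10\Lambda$. That exponent is then at most $20\Lambda$. Use (16) with $n=n_0$. By Markov's inequality and Lemma 1(a), each of the bounds

$$\|h_v^n\|\le(e\delta_0)^n,\quad|\tilde Q_v^n|\le(e\delta_0)^{2n+1},\quad\|\mathcal T^{n_0}\|\le(\kappa\delta_0)^{n_0},\quad\|B_v\|\le\kappa(K+\Lambda)$$

fails with probability at most $e^{-10\Lambda}$.

For $n>n_0$, apply the third bound repeatedly and use $Q_v^n\le\max_u\|B_u\|\|h_u^n\|^2$. This loses factors $\sqrt L$ and $\kappa(K+\Lambda)$, both at most $\kappa^{n_0}$. So, for some $\delta=\kappa\sqrt{(K+\Lambda)/M}$,

$$\|h_v^n\|\le\delta^n,\qquad Q_v^n\le(1+\delta)\delta^{2n}\qquad\text{for all }v\text{ and }n\ge0 . \tag{17}$$

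We have $\delta\le1/2$ if $\kappa_0$ is large enough.

**Step 3 (Entries in $S$).** The law of $h_v^n$ is invariant under the orthogonal maps of $\mathbb R^S$ that fix $x$. Its component orthogonal to $x$ therefore has a uniformly random direction. Apply Lemma 1(c) with $z^2=2(10\Lambda+n)$ to each coordinate of that direction. For $n\ge1$ and $j\in S$ this gives

$$|(h_v^n)_j|\le\delta x_j+\kappa\,\delta^n\sqrt n\,\min\{1,\sqrt{\Lambda/K}\}\le\delta x_j+\kappa\sqrt{\Lambda/M}.$$

Also $\delta x_{\min}\le\delta/\sqrt K\le\kappa\sqrt{\Lambda/M}$. Hence every entry in $S$ of the restricted iterate is at least

$$x_{\min}-\kappa\sqrt{\Lambda/M}. \tag{18}$$

**Step 4 (Entries outside $S$).** Suppose that the actual and restricted runs agree up to time $n$. Before thresholding, entry $j\notin S$ at node $v$ is then the $j$th entry of $\sum_uc_{vu}A_u^TA_{u,S}h_u^n$. Given the columns in $S$, the latter is a centered Gaussian of variance at most $Q_v^n/M$. Outside probability $2N^{-1}e^{-10\Lambda-n}$, and when (17) holds, its magnitude is at most

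$$\sqrt{2(\ln N+10\Lambda+n)\,Q_v^n/M}\le\big(\sqrt{2\ln N}+\kappa\sqrt\Lambda\big)/\sqrt M . \tag{19}$$

Here we used $\delta\sqrt{\ln N}\le\kappa\sqrt\Lambda$, which follows from $M\ge2K\ln N$.

For large $\kappa_0$, condition (13) makes (18) exceed (19). Thus $\mathcal H_K$ keeps exactly $S$, and the two runs agree forever. The failure probabilities in Steps 2–4 sum to at most $20\Lambda KLe^{-10\Lambda}\le e^{-\Lambda}$. □

### C. A Converse for Every Power Series

We now allow the weights to be arbitrary real numbers supported on the neighborhoods. The weights and power series may change at every iteration. They may be any measurable functions of all the $y_u$, all the matrices $A_uA_u^T$, and all earlier iterates. Put

$$M^+=m\max_v|\mathcal N_v|\ \text{ for DiPSIHT},\qquad M^+=m\ \text{ for DiPSHTP}.$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds as $N\to\infty$. Let $x\neq0$ be a fixed $K$-sparse signal, let the noise be independent of the sensing matrices, and suppose that*

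$$sLTM^+\le N^c,\qquad M^+\|x\|_\infty^2\le(2-\varepsilon)\|x\|^2\ln N .$$

*Then, with probability tending to one, every iterate $x_v^n$ with $n\le T$ vanishes on the support of $x$.*

*Proof.* We treat DiPSIHT first. Normalize $\|x\|=1$ and put $S=\operatorname{supp}x$, $n_*=\lceil N^c\rceil$ and $z=\sqrt{6\ln n_*}$. Let $G$ be the stack of all the $\sqrt mA_u$. A subscript $(v)$ selects the rows belonging to $\mathcal N_v$.

**Step 1 (A blind run).** The power series depend on the true columns through $A_uA_u^T$. To control this dependence, we hide those columns among a reserve of others. Fix a set $R$ of $n_*$ indices outside $S$, and let $J$ be the complement of $S\cup R$. The *blind run* follows the algorithm, but sets the entries in $S\cup R$ to zero before each thresholding.

Let $V$ be the orthogonal complement of $x$ in $\mathbb R^{S\cup R}$, of dimension $\nu\ge n_*$. Write

$$G_{S\cup R}=(Gx)x^T+W,$$

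where the rows of $W$ are standard Gaussian in $V$. The matrix $W$ is independent of $Gx$, $G_J$ and the noise. Let $\mathcal F$ be the $\sigma$-field generated by these three and by $WW^T$. Since

$$GG^T=G_JG_J^T+(Gx)(Gx)^T+WW^T,$$

the whole blind run is $\mathcal F$-measurable.

At node $v$ and time $n$, the vector formed by the blind run before zeroing is

$$\sum_uc_{vu}x_u^n+G_{(v)}^T\zeta, \tag{20}$$

where $\zeta$ stacks the vectors $c_{vu}q_u(A_uA_u^T)(y_u-A_ux_u^n)/\sqrt m$. The vector $\zeta$ is $\mathcal F$-measurable.

**Step 2 (Entries in $S\cup R$ are small).** Rotating all rows of $W$ by the same orthogonal map of $V$ preserves the joint law and fixes the generators of $\mathcal F$. Given $\mathcal F$, the vector $W_{(v)}^T\zeta$ is therefore uniform on a sphere in $V$.

By Lemma 1(a) and (b), with probability tending to one, all nodes satisfy $\|W_{(v)}\|\le3\sqrt\nu$ and $\|G_{(v)}x\|\le\sqrt{M^+}+z$. There are at most $2n_*^2$ triples $(j,v,n)$ with $j\in S\cup R$ and $n<T$. By Lemma 1(c), outside a further probability $4/n_*$, all of them satisfy $|(W_{(v)}^T\zeta)_j|\le3z\|\zeta\|$. Hence every entry of (20) in $S\cup R$ has magnitude at most

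$$\big(\sqrt{(2-\varepsilon)\ln N}+4z\big)\|\zeta\|. \tag{21}$$

**Step 3 (Enough other entries are large).** Apply Lemma 2(ii) to the transpose of the columns $J$ of $G_{(v)}$, with $2n_*$ in place of $s$ and $\varepsilon/10$ in place of $\varepsilon$. With probability tending to one, for every $v$ and every vector $\zeta$, at least $2n_*$ entries of $G_{(v)}^T\zeta$ in $J$ have magnitude at least

$$(1-\varepsilon/10)\sqrt{2(1-c-o(1))\ln N}\;\|\zeta\|. \tag{22}$$

The first term of (20) changes at most $Ls\le n_*$ of them, so at least $s$ remain.

Since $z^2=(6c+o(1))\ln N$, the bound (22) exceeds (21) when $c$ is small and $\zeta\ne0$. If $\zeta=0$, the entries in $S\cup R$ are already zero. In both cases the zeroing does not affect the output of $\mathcal H_s$. By induction, the actual run equals the blind run up to time $T$.

For DiPSHTP, apply the same argument to $\mathcal H_s(\psi_u^{n+1})$, using the rows of node $u$ alone. The second thresholding and the least squares step use only indices that some node has already selected. □

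### D. The Gain from Cooperation

**Corollary 1.** *Let the network be $d$-regular, let $x$ be a fixed flat signal, and let $e_v=0$, $s=K$ and $KL=N^{o(1)}$. For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold with probability tending to one.*

*(a) If $dm\ge(2+\varepsilon)K\ln N$, then DiPSIHT with $q_v\equiv1$ converges to $x$ at every node. If $dm\le(2-\varepsilon)K\ln N$, then, for any given rule allowed in Section IV-C, no node finds any support index within $N^c$ iterations.*

*(b) The same statements hold for DiPSHTP with $m$ in place of $dm$.*

*Proof.* The negative statements follow from Theorem 3, after halving its constant $c$. The positive statement in (a) is Theorem 2 with $M=dm$ and $\Lambda=\ln(KL)+\ln\ln N$.

For (b), apply Theorem 2 with $C=I$. Every $\mathcal H_K(\psi_u^1)$ has the support and signs of $x$, so every $\phi_v^1$ has the support of $x$. Since $m\ge K$, least squares returns $x$ almost surely. The state in which all nodes hold $x$ is a fixed point. □

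## V. Discussion

In the setting of Corollary 1, the order of thresholding and averaging decides the gain from cooperation. Averaging first pools one neighborhood, while thresholding first pools nothing. Neither further nodes nor a nonconstant power series change the leading constant. These are asymptotic statements. They do not exclude benefits from tuning at moderate dimensions, such as those reported in [1] for $N=1000$, or for non-Gaussian matrices.

The two positive results have complementary scope. Theorem 1 allows arbitrary magnitudes, noise and any $K\le s=o(N)$, but needs a large expander and a small step, and so converges slowly. Theorem 2 is fast on every network, but its requirement grows with $\|x\|^2/x_{\min}^2$. We have not proved that the unit step recovers signals of arbitrary dynamic range from $O(K\ln N)$ measurements per neighborhood on every network. The exact constant in Theorem 1 for fixed $\rho>0$ also remains open.
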